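\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Sd}{\mathbb S^{d-1}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sF}{\mathsf F}
\newcommand{\sB}{\mathsf B}
\newcommand{\sK}{\mathsf K}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}

\title{Generalization in Deep Neural Networks\\ with the Minimum Number of Neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deep network can memorize $N$ samples with roughly $\sqrt N$ neurons, because its Neural Tangent Kernel (NTK) is well conditioned once the parameters outnumber the samples. For two layers, the same count is known to give the test error of an infinitely wide network. We show that this fails for deep networks, and we find the law that replaces it. We consider data on the sphere in dimension $d$, any fixed depth, polynomial widths and $\omega(N\log N)$ parameters. Away from a discrete family of critical sample sizes, we compute the smallest NTK eigenvalue and the test error of the minimum-norm interpolant. With equal widths, the threshold for learning polynomials of degree $k$ is a width of $d^{\lceil k/2\rceil}$, which for odd $k$ is polynomially larger than parameter counting suggests. We then prove that this threshold persists beyond linearization. A network with $n$ neurons, of any depth and with any weights, can correlate with a random polynomial of degree $k$ only if $nS^2\gtrsim d^{\lceil k/2\rceil}/\log d$, where $S$ is the root-mean-square $k$-th derivative of the function it computes.
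\end{abstract}

\section{Introduction}

The Neural Tangent Kernel \cite{JGH} is used to study three questions about a network: whether it can fit the training set, whether gradient descent finds the fit, and whether the fit predicts well. For two-layer networks the three answers coincide. Montanari and Zhong \cite{MZ} proved that, once the number of parameters exceeds the number $N$ of samples by a polylogarithmic factor, the NTK is well conditioned and the minimum-norm interpolant has the test error of the infinite-width kernel. For inputs on the sphere and $d^k\ll N\ll d^{k+1}$, this means that it learns the best approximation of the target by a polynomial of degree $k$ \cite{GMMM}.

Bombari, Amani and Mondelli \cite{BAM} answered the first two questions for deep networks. They showed that $\tilde\Omega(N)$ parameters, and so only $\tilde\Omega(\sqrt N)$ neurons, suffice for memorization and optimization. They also noted that the analysis of \cite{MZ}, which gives the exact limit of the smallest eigenvalue and the test error, had no multi-layer counterpart, and they left this as an open problem. The third question is thus the following.

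\begin{center}
\emph{Does a deep network that is just large enough to memorize also generalize\\ like an infinitely wide one? If not, how many neurons does it need?}
\end{center}

\paragraph{Main contributions.}
Take a network of any fixed depth with a smooth activation and widths $n_l=d^{s_l}$, the input and the output included. Theorem \ref{thm:main} shows that, with $\omega(N\log N)$ parameters and away from critical sample sizes, the tangent interpolant learns the projection of the target on polynomials of degree
\[
\min\Big\{\Big\lfloor \frac{\log N}{\log d}\Big\rfloor,\ \max_l\big(\lfloor s_{l-1}\rfloor+\lfloor s_l\rfloor\big)\Big\},
\]
and nothing else. Interpolating the noise has no asymptotic cost. The theorem also gives the exact asymptotics of the smallest NTK eigenvalue.

The integer part is taken layer by layer, so the number of parameters does not determine the test error. For example, let $N=d^{3.05}$. A two-layer network with $d^{3.1}$ parameters learns cubic polynomials. A deeper network of width $d^{1.9}$ has $d^{3.8}$ parameters and memorizes the data, yet it learns no cubic component.

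One might expect training outside the kernel regime to close this gap. Theorem \ref{thm:lower} shows that it cannot, unless the network becomes polynomially rough. The theorem holds simultaneously for all depths, connection patterns, smooth activations and weights. Together, the two results identify $d^{\lceil k/2\rceil+o(1)}$ as the minimum number of neurons with which a smooth network learns polynomials of degree $k$, and they show that three layers in the kernel regime attain it.

\paragraph{Proof ideas.}
The argument of \cite{MZ} compares the empirical kernel with its infinite-width limit. The example above rules out such a comparison here. We instead split the kernel into finitely many pieces, each of rank $O(M)$ and with off-diagonal entries of order $M^{-1/2}$, where $M$ is a product of layer widths. The pieces with $M\gg N$ add up to a multiple $\rho$ of the identity, and we prove that $\rho$ is also the lower edge of the spectrum. A leave-one-out identity turns this sharp edge into the test error.

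For the lower bounds we look at Taylor coefficients. The correlation of a function with a spherical harmonic of degree $k$ is an average of correlations with its $k$-th derivatives at single points. At any one point, the $k$-th derivative of a network with $n$ neurons lies in a set of dimension $O(nd^{\lfloor k/2\rfloor})$, however many weights there are.

Section \ref{sec:pre} describes the model. Section \ref{sec:main} states the two theorems and outlines their proofs, and Section \ref{sec:app} derives two consequences. Related work and limitations are discussed in Sections \ref{sec:rel} and \ref{sec:concl}. Full proofs are in the appendices.

\section{Preliminaries}\label{sec:pre}

\paragraph{Neural network setup.}
Fix $L\ge2$, and let $n_0=d$ and $n_L=1$. We use the parameterization of \cite{JGH}, with biases. For $x$ in the unit sphere $\Sd$,
\begin{equation}\label{eq:net}
f_0(x)=(1,x),\qquad g_l(x)=W_l^\top f_{l-1}(x),\qquad f_l(x)=\big(1,\ n_l^{-1/2}\phi(g_l(x))\big).
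\end{equation}
Here $W_l\in\R^{(n_{l-1}+1)\times n_l}$, and the output is $g_L(x)$. Let $\bar W_l$ be $W_l$ without its first row. The backpropagation vectors $b_l=\partial g_L/\partial g_l$ satisfy
\begin{equation}\label{eq:back}
b_L=1,\qquad b_l=n_l^{-1/2}\phi'(g_l)\circ\zeta_l,\qquad \zeta_l:=\bar W_{l+1}b_{l+1},
\end{equation}
where $\circ$ is the entrywise product. The gradient of the output in the parameters $\theta=(W_l)_l$ is $\Phi(x)=\bigoplus_{l=1}^Lf_{l-1}(x)\otimes b_l(x)$. With $F_l(x,x')=f_l(x)^\top f_l(x')$ and $B_l(x,x')=b_l(x)^\top b_l(x')$, the NTK is
\[
K(x,x')=\Phi(x)^\top\Phi(x')=\sum_{l=1}^LF_{l-1}(x,x')B_l(x,x').
\]
The tangent model consists of the functions $f_w=w^\top\Phi$. Given samples $(x_i,y_i)_{i\le N}$, let $J$ be the matrix with rows $\Phi(x_i)^\top$, let $K=JJ^\top$, and let $Y=(y_i)_i$. The minimum-norm interpolant is $\hat f=f_{\hat w}$, with $\hat w=J^\top K^{-1}Y$. We set $\hat w=0$ if $K$ is singular.

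\paragraph{Weight and data distribution.}
The entries of the matrices $W_l$ are i.i.d.\ standard Gaussian. We let $d\to\infty$, with $L$ and $\phi$ fixed.

\begin{assumption}[Data]\label{as:data}
The inputs are i.i.d.\ uniform on $\Sd$, and $y_i=f_*(x_i)+\xi_i$. The target $f_*$ is deterministic, may depend on $d$, and has $L^2$ norm at most $1$. The $\xi_i$ are i.i.d., centered and of variance $\tau^2\le1$. Inputs, noise and weights are independent.
\end{assumption}

\begin{assumption}[Activation function]\label{as:act}
The function $\phi$ is $C^\infty$ and not affine, and each of its derivatives of order at least one is bounded.
\end{assumption}

Examples are $\tanh$, sigmoid, softplus, GELU and SiLU. Under this assumption neither $\phi$ nor $\phi'$ is a polynomial.

\begin{assumption}[Widths]\label{as:width}
There are fixed integers $j_1,\dots,j_{L-1}\ge1$ and a fixed $\delta\in(0,1)$ such that $d^{j_l}=o(n_l)$ and $n_l\le d^{j_l+1-\delta}$ for every hidden layer $l$.
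\end{assumption}

No ordering of the widths is required. We set $j_0=1$ and $j_L=0$, and we call
\[
D=\max_{1\le l\le L}\,(j_{l-1}+j_l)
\]
the \emph{degree of the architecture}. The number of parameters is $O(d^{D+2-\delta})$. A \emph{scale} is a product $M(a)=\prod_{l=0}^{L-1}n_l^{a_l}$, where $a$ is a fixed vector of non-negative integers.

\begin{assumption}[Over-parameterization]\label{as:over}
We have $N\ge d$ and $N\log N=o(\max_l n_{l-1}n_l)$. Moreover, every scale $M$ satisfies either $M=o(N)$ or $N\log N=o(M)$.
\end{assumption}

The first condition is necessary for interpolation, up to the logarithm. The second extends the usual requirement that $N$ not be close to a power of $d$ \cite{GMMM,MZ}. If $n_l=d^{s_l}$ and $N=d^{\kappa}$, it excludes finitely many values of $\kappa$ in the over-parameterized range.

\paragraph{Notation.}
For functions on $\Sd$, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ of the uniform probability measure. For vectors and tensors, $\|\cdot\|$ is the Euclidean norm. We write $\mathcal H_r$ for the spherical harmonics of degree $r$ and $P_r$ for the projection onto them; $P_{\le r}$ and $P_{>r}$ are the corresponding sums. The symbols $O_P$ and $o_P$ denote bounds in probability. Constants $c,C>0$ do not depend on $d$.

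\section{Test Error and the Minimum Number of Neurons}\label{sec:main}

We first define the number $\rho$ that describes the smallest eigenvalue. Take formal variables $z_0,\dots,z_{L-1}$, and give the monomial $z^a$ the scale $M(a)$. For a power series $\mathsf S$ with non-negative summable coefficients, let $[\mathsf S]_l$ be the polynomial obtained by replacing every monomial of scale larger than $n_l$ with $z_l$. For $1\le l\le L-1$, set
\begin{equation}\label{eq:rec}
\sF_0=1+z_0,\quad \sF_l=\big[1+\kappa_l(\sF_{l-1})\big]_l,\qquad
\sB_L=1,\quad \sB_l=\big[\dot\kappa_l(\sF_{l-1})\,\sB_{l+1}\big]_l.
\end{equation}
Here $\kappa_l(c)=\E[\phi(Z)\phi(Z')]$ and $\dot\kappa_l(c)=\E[\phi'(Z)\phi'(Z')]$, where $Z,Z'$ are centered Gaussians with covariance $c$ and variance $\sigma_{l-1}^2:=\sF_{l-1}(1,\dots,1)$. By the Hermite expansion, both are power series in $c$ with non-negative coefficients, convergent at $\sigma_{l-1}^2$. Without the brackets, \eqref{eq:rec} is the infinite-width recursion of \cite{JGH}. Let $\sK=\sum_{l=1}^L\sF_{l-1}\sB_l$, and let $\rho$ be the sum of the coefficients of the monomials of $\sK$ whose scale exceeds $N$.

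\begin{theorem}[Smallest eigenvalue and test error]\label{thm:main}
Let Assumptions \ref{as:data}--\ref{as:over} hold. Let $k$ be the integer with $d^k=o(N)$ and $N=o(d^{k+1})$, and let $k_*=\min\{k,D\}$. Then $\rho=\Theta(1)$,
\[
\lmin(K)=\rho+o_P(1),\qquad\text{and}\qquad \|\hat f-P_{\le k_*}f_*\|=o_P(1).
\]
In particular, $\|\hat f-f_*\|^2=\|P_{>k_*}f_*\|^2+o_P(1)$.
\end{theorem}

Over-parameterization forces $k\le D+1$. So the interpolant either learns degree $k$, as the infinite-width kernel does, or loses exactly one degree.

The second theorem concerns the networks themselves. A \emph{$C^k$ network with $n$ neurons} computes $h_1,\dots,h_n$ in turn, where $h_i=\phi_i(\text{an affine function of }x,h_1,\dots,h_{i-1})$ and $\phi_i\in C^k(\R)$. Its output is an affine function of $x,h_1,\dots,h_n$. Depth, weights and activations are unrestricted. We measure the roughness of a function by its derivatives along a random great circle:
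\begin{equation}\label{eq:S}
S_k(f)^2=\E\,\Big\|\frac{d^k}{dt^k}f(x\cos t+v\sin t)\Big|_{t=0}\Big\|^2,
\end{equation}
where $(x,v)$ is a uniformly random orthonormal pair. A polynomial $q$ of degree $k$ has $S_k(q)\le k^k\|q\|$.

\begin{theorem}[Lower bound for all networks]\label{thm:lower}
Fix $k\ge2$, let $d$ be large and $n\ge d$, and let $q$ be uniform on the unit sphere of $\mathcal H_k$. With probability at least $1-e^{-n}$, every function $f$ computed by a $C^k$ network with $n$ neurons satisfies
\[
\langle q,f\rangle^2\le C\,\frac{n\log d}{d^{\lceil k/2\rceil}}\;S_k(f)^2,
\]
where $C$ depends only on $k$.
\end{theorem}

Suppose that $n\le d^{\lceil k/2\rceil-\delta}$. Then any algorithm that outputs a network with $S_k(f)\le d^{\delta/3}$ has $\|f-q\|^2\ge1-o(1)$, even if it is given $q$. For $k=3$, counting parameters suggests $d^{3/2}$ neurons, while the theorem asks for $d^2$.

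The smoothness requirement allows polynomially large weights. By Lemma \ref{lem:inverse}, $S_k(f)\le d^{o(1)}$ whenever $\|f\|=O(1)$ and $S_s(f)=O(d^A)$ for every fixed $s$, with $A$ independent of $s$. For instance, this holds for any polynomially bounded output layer on top of neurons, trained or not, whose own $S_s$ are $d^{o(1)}$, as long as $\|f\|=O(1)$.

The bound is tight up to the logarithm. With square activations, $O(d^{\lceil k/2\rceil})$ neurons compute all monomials of degree at most $\lceil k/2\rceil$. Then $q$ is a sum of $O(d^{\lfloor k/2\rfloor})$ products of two linear combinations of them.

\subsection{Roadmap of the proofs}\label{sec:road}

The laws of the inputs and of $\bar W_1$ are rotation invariant. Hence the law of every error considered here is unchanged if $f_*$ is replaced by $f_*\circ O$, with $O$ an independent Haar orthogonal matrix. We make this replacement in all proofs and keep the name $f_*$.

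\paragraph{Part 1: The lower edge of the spectrum.}
Let $x$ be a fresh input and $K_+$ the NTK matrix on $x_1,\dots,x_N,x$. Let $\Delta(x)$ be the squared distance from $\Phi(x)$ to the span of $\Phi(x_1),\dots,\Phi(x_N)$.

\begin{proposition}\label{prop:edge}
In the setting of Theorem \ref{thm:main}, $\rho=\Theta(1)$ and $\lmin(K)=\rho+o_P(1)$. Fix $\varepsilon>0$ and let
\[
\mathcal A=\{\lmin(K_+)\ge\rho-\varepsilon,\ \ \Delta(x)\le\rho+\varepsilon\}.
\]
There is an event $\mathcal G$, determined by the weights and $x_1,\dots,x_N$, such that $\PP(\mathcal G)\to1$ and $\PP(\mathcal G\setminus\mathcal A)=O(d^{-B})$ for every $B$.
\end{proposition}

The proof is in Appendix \ref{app:edge}, and it uses the estimates of Appendix \ref{app:est}.

\paragraph{Part 2: Degrees up to $D$.}
We recover the tensor $x^{\otimes j}$ linearly from $f_l(x)$, and also from $b_l(x)$, for $j\le j_l$. Tensor products then give the following result (Appendix \ref{app:low}).

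\begin{proposition}\label{prop:low}
Let Assumptions \ref{as:data}--\ref{as:width} hold and let $r\le D$. There is a vector $w^\circ$, determined by the weights and $f_*$, with $\|w^\circ\|^2=O_P(d^r)$ and $\|f_{w^\circ}-P_{\le r}f_*\|=o_P(1)$.
\end{proposition}

\paragraph{Part 3: Degrees above $D$.}
Appendix \ref{app:jets} develops the Taylor coefficient argument. It proves Theorem \ref{thm:lower} and the following statement.

\begin{proposition}\label{prop:high}
Let Assumptions \ref{as:data}--\ref{as:width} hold. For every fixed $B$,
\[
\sup_{\|w\|\le d^B}\frac{|\langle P_{>D}f_*,f_w\rangle|}{1+\|f_w\|}=o_P(1).
\]
\end{proposition}

Propositions \ref{prop:low} and \ref{prop:high} determine the approximation error of the tangent model. For every fixed $B\ge D$,
\begin{equation}\label{eq:approx}
\inf_{\|w\|\le d^B}\|f_*-f_w\|^2=\|P_{>D}f_*\|^2+o_P(1).
\end{equation}
Indeed, only $\|f_w\|\le2$ matters, and $\|f_*-f_w\|^2\ge\|P_{>D}f_*\|^2-2\langle P_{>D}f_*,f_w\rangle$. Thus no amount of data recovers the missing degree with polynomially bounded coefficients.

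\paragraph{Part 4: Leaving one sample out.}
Let $Y_+$ be $Y$ extended by the fresh label $y$. The error at the fresh point equals $\Delta(x)(K_+^{-1}Y_+)_{N+1}$. By Part 1, its mean square is at most $(1+o(1))\E y^2$, so the interpolant never does worse than the zero predictor. If it is also uncorrelated with the labels, it must itself be close to zero. This handles the noise and the high degrees, while Part 2 handles the low degrees (Appendix \ref{app:loo}).

\section{Two Applications: Equal Widths and Gradient Descent}\label{sec:app}

\paragraph{Equal widths.}
Let $L\ge3$ and let all hidden layers have width $n$, with $j_l=j$. Then $D=2j$. Integer roundings are omitted below.

\begin{corollary}\label{cor:equal}
Let Assumptions \ref{as:data} and \ref{as:act} hold, and fix $k\ge2$ and $\kappa\in(k,k+1)$.
\begin{enumerate}
\item If $k$ is even, $N=d^\kappa$ and $n=\sqrt N\log N$, then $\|\hat f-P_{\le k}f_*\|=o_P(1)$.
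\item If $k$ is odd, $N=d^\kappa$ and $n=d^s$, where $\kappa/2<s<(k+1)/2$ and $\kappa-s$ is not an integer, then $\|\hat f-P_{\le k-1}f_*\|=o_P(1)$.
\item If $N=d^k\log d$ and $n=d^{\lceil k/2\rceil}\log^3d$, then $\|\hat f-P_{\le k}f_*\|=o_P(1)$, and $S_k(\hat f)=O_P(d^\varepsilon)$ for every $\varepsilon>0$.
\end{enumerate}
\end{corollary}

\begin{proof}
The scales are $d^an^b$, and Assumptions \ref{as:width} and \ref{as:over} hold in each case. Theorem \ref{thm:main} applies with $D=k$, $D=k-1$ and $D=2\lceil k/2\rceil$, respectively. The bound on $S_k$ follows from Lemma \ref{lem:inverse}, since $\|\hat w\|^2\le\|Y\|^2/\lmin(K)=O_P(N)$.
\end{proof}

By forward-mode differentiation, $\hat f$ is computed by a network with $O(n)$ neurons and activations $\phi$, $\phi'$ and the square. The third item therefore matches Theorem \ref{thm:lower} up to a factor $d^{o(1)}$.

\paragraph{Gradient descent training.}
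As in \cite{COB,BAM}, we enlarge the output and cancel its initial value. Let $\theta_0$ be the Gaussian initialization, let $h_\theta=\gamma\,(g_L(\theta;\cdot)-g_L(\theta_0;\cdot))$, and train all layers on $\mathcal L(\theta)=\frac12\sum_i(h_\theta(x_i)-y_i)^2$.

\begin{corollary}\label{cor:gd}
In the setting of Theorem \ref{thm:main}, there are constants $B,c>0$ such that the following holds for $\gamma\ge d^B$ and step size $0<\eta\le c/(\gamma^2N)$. With probability tending to one, gradient descent from $\theta_0$ satisfies $\mathcal L(\theta_t)\le(1-\eta\gamma^2\rho/4)^{2t}\mathcal L(\theta_0)$ and converges to a point $\theta_\infty$. Moreover, $\|h_{\theta_\infty}-P_{\le k_*}f_*\|=o_P(1)$.
\end{corollary}

The proof, in Appendix \ref{app:gd}, is the usual lazy training argument \cite{COB,OS}.

\section{Related Work and Discussion}\label{sec:rel}

\paragraph{Spectrum of the empirical NTK.}
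For deep networks, the order of the smallest eigenvalue is found in \cite{NMM} when one layer has $\tilde\Omega(N)$ neurons. Widths down to $\tilde\Omega(\sqrt N)$ are allowed in \cite{BAM}. That work covers more general data than we do, but its widths are $O(d)$, so that $N\ll d^2$, a range in which even the infinite-width kernel learns only linear functions. Limiting spectra are known for deep networks of proportional widths \cite{FW}, and for two layers when the samples are proportional to the parameters \cite{BP}. The exact limit of the smallest eigenvalue for two layers is due to \cite{MZ}.

\paragraph{Generalization of linearized networks.}
The approximation error of two-layer random feature and tangent models is determined in \cite{GMMM}, and \eqref{eq:approx} is its deep analogue for polynomially bounded coefficients. Test errors in the polynomial regime are computed in \cite{MMM} for random features and in \cite{MZ} for the two-layer NTK. That the tail of the spectrum acts as a ridge penalty is an idea of these works and of \cite{BLLT}; see \cite{LRZ} for the role of the critical sample sizes. Recent bounds for deep networks \cite{Zhou} compare the network with its infinite-width kernel at large width. We are not aware of an earlier characterization of the test error of deep tangent interpolation under minimum over-parameterization.

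\paragraph{Lower bounds on network size.}
Theorem \ref{thm:lower} trades size against smoothness, as does the law of robustness of \cite{BS}. That law concerns fitting noise and rests on counting parameters, whereas our bound exceeds the parameter count for odd $k$. The algebraic step, Lemma \ref{lem:jet}, adapts classical arguments on arithmetic circuits: homogenization \cite{Str} and splitting at intermediate degree \cite{Hya,VSBR}. We claim no novelty for its consequences on exact computation. Our addition is the transfer to $L^2$ correlation for arbitrary smooth networks.

\section{Concluding Remarks}\label{sec:concl}

Memorization is governed by the number of parameters, but generalization is not. Smooth networks need $d^{\lceil k/2\rceil}$ neurons for generic polynomials of degree $k$, and the kernel regime attains this number up to a factor $d^{o(1)}$. Our results assume uniform inputs and smooth activations, so they do not cover ReLU. Theorem \ref{thm:main} excludes the critical sample sizes and hidden widths of order $d$ or less, and Corollary \ref{cor:gd} uses a polynomially large output scale. We do not know whether rough networks can approximate generic polynomials of odd degree with polynomially fewer neurons.

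\appendix

\section{Additional Notation and Standard Facts}

We write $Z=O_*(\alpha)$ if $(\E\|Z\|^p)^{1/p}\le C_p\alpha$ for every $p$, uniformly in indices and fixed inputs. We write $Z=o_*(1)$ if every moment tends to zero, and $\tilde O_*(\alpha)$ means $O_*(\alpha d^\varepsilon)$ for every $\varepsilon>0$. These bounds multiply, by H\"older's inequality. The maximum of polynomially many $O_*(\alpha)$ variables is $\tilde O_*(\alpha)$. An event has \emph{very high probability} if its complement has probability $O(d^{-B})$ for every $B$. All matrices below have size polynomial in $d$.

\begin{itemize}
\item[(F1)] (Marcinkiewicz--Zygmund.) The average of $n$ conditionally independent, conditionally centered vectors, each $O_*(\alpha)$, is $O_*(\alpha/\sqrt n)$.

\item[(F2)] If $W$ is standard Gaussian with $n$ columns and $A$ is fixed, then $\|W^\top A\|_\op=O_*(\sqrt n\|A\|_\op+\|A\|_F)$ \cite{V18}. If the $Z_a$ are i.i.d.\ standard Gaussian, then $\|\sum_aZ_aA_a\|_\op=\tilde O_*(\sigma)$, where $\sigma^2=\|\sum_aA_aA_a^\top\|_\op+\|\sum_aA_a^\top A_a\|_\op$ \cite{Tro}.

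\item[(F3)] For smooth $h$ on $\Sd$ and $p\ge2$, $\|h-\E h\|_{L^p}\le C_pd^{-1/2}\|\nabla h\|_{L^p}$ \cite{AS}.

\item[(F4)] Let the $A_i$ be independent and positive semidefinite, with $\|\sum_i\E A_i\|_\op\le\mu$. The probability that $\max_i\|A_i\|_\op\le R$ and $\|\sum_iA_i\|_\op>C_B(\mu+R\log d)$ is at most $d^{-B}$. This is the matrix Chernoff bound \cite{Tro}, applied to $A_i1\{\|A_i\|_\op\le R\}$.

\item[(F5)] The dimension of $\mathcal H_r$ increases with $r$, and it is $\Theta(d^r)$ for fixed $r$. If $(x,x')$ is uniform among the pairs with inner product $t$, then $\E[h(x)h'(x')]=\sum_rG_r(t)\langle P_rh,P_rh'\rangle$. Here $G_r$ is the Gegenbauer polynomial with $G_r(1)=1$. It satisfies $G_r'(1)=r(r+d-2)/(d-1)$, and it tends to $t^r$ coefficientwise as $d\to\infty$ \cite{DX}.

\item[(F6)] Any $m$ real polynomials of degree at most $3$ in $m'$ variables take at most $(Cm)^{m'}$ sign patterns in $\{-,0,+\}^m$ \cite{War,PR}.
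\end{itemize}

The spaces $\mathcal H_r$ are inequivalent irreducible representations of the orthogonal group. By Schur orthogonality, the components $P_rf_*$ of the rotated target are uncorrelated, and each is isotropic in $\mathcal H_r$. So, for a subspace $V\subset L^2$ independent of $O$, with projection $\Pi_V$, we have the standard dimension bound
\begin{equation}\label{eq:dim}
\E_O\|\Pi_VP_{>r}f_*\|^2\le \dim V/\dim\mathcal H_{r+1}.
\end{equation}

\section{Estimates on Features and Backpropagation}\label{app:est}

Given $W_1,\dots,W_{l-1}$, the entries $g_{l,a}(x)$ are independent centered Gaussians of variance $\|f_{l-1}(x)\|^2$. By induction, $g_{l,a}(x)$ and $f_l(x)$ are $O_*(1)$. The next lemma is a form of the Gaussian conditioning used in \cite{ADH,Yang}. We need an error that depends on $n_l$ alone.

\begin{lemma}\label{lem:dec}
Fix $x,x'\in\Sd$, possibly equal, and a hidden layer $l$. There is a standard Gaussian matrix $\tilde W$, independent of $(W_1,\dots,W_l,b_{l+1}(x),b_{l+1}(x'))$, such that
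\[
\zeta_l(y)=\tilde Wb_{l+1}(y)+\omega(y),\qquad \omega(y)=O_*(1),\qquad y\in\{x,x'\}.
\]
Also $b_l(y)=O_*(1)$. If the vectors $Z_a=O_*(\alpha)$ are functions of $W_1,\dots,W_l$, then
\begin{equation}\label{eq:gi}
\frac1{n_l}\sum_aZ_a\,\zeta_{l,a}(x)\zeta_{l,a}(x')=B_{l+1}(x,x')\,\frac1{n_l}\sum_aZ_a+O_*\big(\alpha/\sqrt{n_l}\big).
\end{equation}
\end{lemma}

\begin{proof}
We use downward induction, so assume $b_{l+1}=O_*(1)$. Let $\Pi$ project onto a plane, determined by $W_1,\dots,W_l$, that contains $\phi(g_l(x))$ and $\phi(g_l(x'))$. Let $W'$ be an independent copy of $\bar W_{l+1}$, and put $\tilde W=(I-\Pi)\bar W_{l+1}+\Pi W'$. The vectors $b_{l+1}(y)$ depend on $\bar W_{l+1}$ only through $\Pi\bar W_{l+1}$, which gives the independence.

We have $\omega=\Pi\bar W_{l+1}b_{l+1}-\Pi W'b_{l+1}$, and the second term is $O_*(1)$. For the first, let $e$ be a unit vector of the plane, chosen as a function of $W_1,\dots,W_l$. By \eqref{eq:back}, $e^\top\bar W_{l+1}b_{l+1}(y)=u_L$, where
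\[
u_{l+1}=\bar W_{l+1}^\top e,\qquad u_{r+1}=n_r^{-1/2}\bar W_{r+1}^\top\big(\phi'(g_r(y))\circ u_r\big).
\]
Given $W_1,\dots,W_r$, the entries of $u_{r+1}$ are centered Gaussians of variance at most $C\|u_r\|^2/n_r$. So all entries of all the $u_r$ are $O_*(1)$, and $\omega=O_*(1)$. It follows that $\zeta_{l,a}=O_*(1)$ and $b_l=O_*(1)$.

In \eqref{eq:gi}, replacing $\zeta_l$ by $\tilde Wb_{l+1}$ costs $O_*(\alpha/\sqrt{n_l})$, by Cauchy--Schwarz. The products $(\tilde Wb_{l+1}(x))_a(\tilde Wb_{l+1}(x'))_a$ are conditionally independent with mean $B_{l+1}(x,x')$, so (F1) applies.
\end{proof}

\begin{lemma}\label{lem:lip}
For fixed $x$, $\|\partial_x\Phi(x)\|_\op=\tilde O_*(1)$.
\end{lemma}

\begin{proof}
For hidden layers $l\le r$, let $J_{l,r}=\partial g_r/\partial g_l$, and let $J_{0,r}=d^{-1/2}\partial_xg_r$. We claim that each of these matrices has rows $O_*(1)$ and operator norm $O_*(\sqrt{n_r/d})$. As $n_r\ge d$, this holds for $J_{l,l}=I$ and for $J_{0,1}=\bar W_1^\top/\sqrt d$. Next, $J_{l,r+1}=\bar W_{r+1}^\top A$, where $A=n_r^{-1/2}\diag(\phi'(g_r))J_{l,r}$ is independent of $\bar W_{r+1}$. We have $\|A\|_F=O_*(1)$ and $\|A\|_\op=O_*(d^{-1/2})$, so the claim follows by induction from (F2). In particular, $\|\partial_xf_r\|_\op=O_*(1)$.

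Differentiating \eqref{eq:back} gives
\[
\partial_xb_l=\sum_{r=l}^{L-1}\sqrt{d/n_r}\;J_{l,r}^\top\diag\big(\phi''(g_r)\circ\zeta_r\big)J_{0,r}.
\]
Write $\zeta_r=\tilde Wb_{r+1}+\omega$, and let $R=\tilde O_*(1)$ be the largest row norm of $J_{l,r}$ and $J_{0,r}$. The part of the matrix product that comes from $\omega$ has norm at most $C\|\omega\|R\|J_{0,r}\|_\op$. The other part is conditionally a Gaussian series with $\sigma\le C\|b_{r+1}\|R(\|J_{l,r}\|_\op+\|J_{0,r}\|_\op)$. Both are $\tilde O_*(\sqrt{n_r/d})$, so $\|\partial_xb_l\|_\op=\tilde O_*(1)$. The product rule completes the proof.
\end{proof}

Let $x$ be uniform and independent of $(\theta,A,u)$, where $\|A\|_\op\le1$ and $u=O_*(1)$. Applying (F3) conditionally, and then Lemma \ref{lem:lip}, gives
\begin{equation}\label{eq:conc}
\Phi(x)^\top A\Phi(x)-\E_x[\Phi^\top A\Phi]=O_*(d^{-1/3}),\qquad u^\top\Phi(x)-\E_x[u^\top\Phi]=O_*(d^{-1/3}).
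\end{equation}

\begin{lemma}\label{lem:smooth}
There is a constant $A$ such that $S_s(\Phi)=O_*(d^A)$ for every fixed $s$.
\end{lemma}

\begin{proof}
Fix a great circle, and let $\partial$ be the derivative along it. The variable $\partial^sg_{l,a}$ is conditionally Gaussian with variance $\|\partial^sf_{l-1}\|^2$. By Fa\`a di Bruno's formula and induction on $l$, the quantities $\partial^s\phi(g_{l,a})$, $\partial^s\phi'(g_{l,a})$ and $\partial^sf_l$ are $O_*(1)$ for every $s$. The vector $b_l$ is a product of at most $L$ weight matrices and at most $L$ matrices $n_r^{-1/2}\diag(\phi'(g_r))$. The former are constant along the circle and have polynomial norm. All derivatives of the latter have Frobenius norm $O_*(1)$. Now apply Leibniz's rule and average over the circle.
\end{proof}

\section{Proofs for Part 1: The Lower Edge}\label{app:edge}

\subsection{Splitting the kernel by scale}

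Let $x,x'$ be independent and uniform. A kernel has rank at most $m$ if it is a sum of $m$ products $u(x)u'(x')$; it need not be symmetric. A kernel $U$, depending on the weights, \emph{has profile} $\sum_au_az^a$ if $U=\sum_aU_a$, where $a$ ranges over a fixed finite set, $U_0\equiv u_0$, and
\[
\operatorname{rank}U_a=O(M(a)),\qquad U_a(x,x')=O_*\big(M(a)^{-1/2}\big),\qquad U_a(x,x)=u_a+O_*(d^{-1/2}).
\]
The coefficients $u_a$ are deterministic and bounded, and they may depend on $d$. Profiles are compatible with linear combinations. They are also compatible with pointwise products, because ranks and scales multiply.

\begin{lemma}\label{lem:profile}
The kernels $F_l$, $B_l$ and $K$ have profiles $\sF_l$, $\sB_l$ and $\sK$. The constant term $\sB_l(0)$ is positive and independent of $d$. Under Assumption \ref{as:over}, $\rho=\Theta(1)$.
\end{lemma}

\begin{proof}
We use the following principle. Let $\mathsf S$ be a series with non-negative coefficients of sum $\mathsf S(\mathbf 1)$. Suppose that $U$ has rank $O(n_l)$ and
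\[
U(x,x)=\mathsf S(\mathbf 1)+O_*(d^{-1/2}),\qquad U(x,x')=V(x,x')+O_*(n_l^{-1/2}),
\]
where $V$ has a profile that agrees with $\mathsf S$ on all monomials of scale at most $n_l$. Then $U$ has profile $[\mathsf S]_l$. To see this, keep the pieces $V_a$ with $M(a)\le n_l$. What remains of $U$ has rank $O(n_l)$ and is $O_*(n_l^{-1/2})$ off the diagonal. On the diagonal it equals the sum of the other coefficients of $\mathsf S$, up to $O_*(d^{-1/2})$. We add it to the piece indexed by $z_l$.

The kernel $F_0=1+x^\top x'$ has profile $1+z_0$. Let $c_l=\sF_l(0)$. The numbers $c_l$ and $\sigma_l^2$ do not depend on $d$, and $1\le c_l<\sigma_l^2$ because $\kappa_l$ is strictly increasing on $[0,\sigma_{l-1}^2]$.

Assume the claim for $F_{l-1}$. Let $\Psi(\alpha,\alpha',c)=\E[\phi(Z)\phi(Z')]$ for centered Gaussians with variances $\alpha,\alpha'$ and covariance $c$. Put $\Gamma=(F_{l-1}(x,x),F_{l-1}(x',x'),F_{l-1}(x,x'))$. By (F1),
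\begin{equation}\label{eq:Fstep}
F_l(x,x')=1+\Psi(\Gamma)+O_*(n_l^{-1/2}),
\end{equation}
and the same holds for $x'=x$. As $\alpha\mapsto\Psi(\alpha,\alpha,\alpha)$ is Lipschitz on $[1,\infty)$, we get $F_l(x,x)=\sigma_l^2+O_*(d^{-1/2})$.

The point $\Gamma_0=(\sigma_{l-1}^2,\sigma_{l-1}^2,c_{l-1})$ is a non-degenerate covariance. So $\Psi$ is smooth near $\Gamma_0$, and it grows at most linearly. Its Taylor polynomial $\Psi_*$ of order $j_l$ therefore satisfies
\[
|\Psi(\Gamma)-\Psi_*(\Gamma)|\le C\|\Gamma-\Gamma_0\|^{j_l+1}=O_*\big(d^{-(j_l+1)/2}\big)=O_*(n_l^{-1/2}).
\]
The first two coordinates of $\Gamma-\Gamma_0$ are rank-one kernels of size $O_*(d^{-1/2})$, so they have profile $0$. The third has profile $\sF_{l-1}-c_{l-1}$. Hence $\Psi_*(\Gamma)$ has as its profile the part $r\le j_l$ of
\begin{equation}\label{eq:series}
\kappa_l(\sF_{l-1})=\sum_{r\ge0}\frac{\kappa_l^{(r)}(c_{l-1})}{r!}\,(\sF_{l-1}-c_{l-1})^r.
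\end{equation}
Every monomial in the terms $r>j_l$ has scale at least $d^{j_l+1}>n_l$. The principle now shows that $F_l$ has profile $\sF_l$.

Let $\dot\Psi$ be defined as $\Psi$, with $\phi'$ in place of $\phi$. By \eqref{eq:gi} and (F1),
\[
B_l(x,x')=\dot\Psi(\Gamma)\,B_{l+1}(x,x')+O_*(n_l^{-1/2}),
\]
also for $x'=x$. Since $B_l$ has rank at most $n_l$, the same argument and downward induction show that it has profile $\sB_l$. Thus $K$ has profile $\sK$.

Since $\phi$ and $\phi'$ are not polynomials and $c_{l-1}>0$, all derivatives of $\kappa_l$ and $\dot\kappa_l$ at $c_{l-1}$, including the zeroth, are positive. So $\sB_l(0)=\prod_{r=l}^{L-1}\dot\kappa_r(c_{r-1})>0$. The terms $r>j_l$ of \eqref{eq:series} and of its analogue for $\dot\kappa_l$ bound the coefficient of $z_l$, in $\sF_l$ and in $\sB_l$, from below by a positive constant. Hence $\sK$ has a monomial of scale $\max_ln_{l-1}n_l$ whose coefficient is bounded below, and $c\le\rho\le\sK(\mathbf 1)=O(1)$.
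\end{proof}

\subsection{Proof of Proposition \ref{prop:edge}}

\emph{Step (a): the bulk.} Among the finitely many scales in the decomposition of $K$, call \emph{large} those with $N\log N=o(M)$. Choose an integer $N'$ with $N\log N=o(N')$ and $N'=o(M)$ for all large $M$. Let $m\in\{N,N+1,N'\}$, and consider the NTK matrix on $m$ independent inputs. The pieces that are not large contribute a matrix of rank $o(N)$. The large pieces contribute $\rho I+E$, where
\[
\E\|E\|_F^2\le C\Big(\frac md+\max_{M\text{ large}}\frac{m^2}{M}\Big)=o(m).
\]
So, for each $\varepsilon>0$, all but $o_P(m)$ eigenvalues lie within $\varepsilon$ of $\rho$. In particular, $\lmin(K)\le\rho+o_P(1)$.

\emph{Step (b): removing the spikes.} Let $\Sigma=\E_x[\Phi\Phi^\top]$ and $t=(N'N\log N)^{-1/2}$. Then $Nt\log d\to0$ and $N't\to\infty$. Let $\Pi$ project onto the eigenvectors of $\Sigma$ with eigenvalue at most $t$. Put $u=\Pi\Phi$ and $\hat\rho=\E_x\|u(x)\|^2$. Since $\|\E_xu\|^2\le t\le1/d$, \eqref{eq:conc} gives
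\begin{equation}\label{eq:u}
\|u(x)\|^2=\hat\rho+O_*(d^{-1/3}),\qquad u(x)^\top u(x')=O_*(d^{-1/3}).
\end{equation}
The rank of $I-\Pi$ is at most $\operatorname{tr}\Sigma/t=o_P(N')$. By Step (a), the Gram matrix of $u$ on $N'$ inputs has all but $o_P(N')$ eigenvalues above $\rho-\varepsilon$, and the others are non-negative. Taking its trace and using \eqref{eq:u}, we get $\hat\rho\ge\rho-o_P(1)$.

\emph{Step (c): the off-diagonal part.} We use decoupling, as in \cite{V12}. Let $U,U'$ have rows $u(x_i)^\top$ and $u(x_i')^\top$, for two independent samples of size $N+1$. With very high probability, all rows have squared norm at most $\sK(\mathbf 1)+1$, and all entries of $UU'^\top$ are at most $d^{-1/4}$ in modulus. Fix $B$. We apply (F4) three times: given the weights, given also $x_i$, and given the weights and $U'$. Outside an event of probability $O(d^{-B})$,
\begin{align*}
\|U'\|_\op^2&\le C(Nt+\log d),\\
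\max_i\|U'u(x_i)\|^2&\le C(Nt+d^{-1/2}\log d),\\
\|UU'^\top\|_\op^2=\Big\|\sum_iU'u(x_i)u(x_i)^\top U'^\top\Big\|_\op&\le C(Nt\log d+d^{-1/2}\log^2d)=o(1).
\end{align*}
As $B$ is arbitrary and $\|UU'^\top\|_\op=O_*(N)$, Cauchy--Schwarz gives $\E(\|UU'^\top\|_\op-\varepsilon)_+=O(d^{-B})$ for all $B$ and $\varepsilon$.

Let $H$ be $UU^\top$ with its diagonal set to zero. For a set $T$ of indices, let $H_T$ keep only the entries in $T\times T^c$. Then $H=4\E_TH_T$ for a uniformly random $T$. For fixed $T$, the nonzero block of $H_T$ is distributed as a submatrix of $UU'^\top$. By convexity, $\E(\|H\|_\op/4-\varepsilon)_+=O(d^{-B})$. Since $K_+\succeq UU^\top$, this and \eqref{eq:u} show that, for every $\varepsilon>0$,
\begin{equation}\label{eq:edge}
\lmin(K)\ge\lmin(K_+)\ge\hat\rho-\varepsilon/2\qquad\text{with very high probability.}
\end{equation}
With Steps (a) and (b), this proves $\lmin(K)=\rho+o_P(1)$.

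\emph{Step (d): the distance.} All diagonal entries of $K_+^{-1}$ are at most $1/\rho+o_P(1)$. By Step (a), their average is $1/\rho+o_P(1)$. They are exchangeable, so the last one, which equals $1/\Delta(x)$, is $1/\rho+o_P(1)$. Now $\Delta(x)=\Phi(x)^\top A\Phi(x)$ for a projection $A$ independent of $x$. By \eqref{eq:conc}, $\Delta(x)=\E_x\Delta+O_*(d^{-1/3})$, and so $\E_x\Delta=\rho+o_P(1)$. By this concentration and \eqref{eq:edge}, the event $\mathcal G=\{\hat\rho\ge\rho-\varepsilon/2,\ \E_x\Delta\le\rho+\varepsilon/2\}$ has the required properties. \qed

\section{Proofs for Part 2: Degrees up to $D$}\label{app:low}

Say that a feature map $u$ \emph{encodes degree $j$} if there is a matrix $A$, depending on the weights, with $\|A\|_F=O_*(d^{j/2})$ and $Au(x)=x^{\otimes j}+o_*(1)$ for uniform $x$.

\begin{lemma}\label{lem:decode}
The maps $f_l$, for $0\le l<L$, and $b_l$, for $1\le l\le L$, encode every degree $j\le j_l$. For $f_l$, the matrix depends only on $W_1,\dots,W_l$.
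\end{lemma}

\begin{proof}
This is clear for $f_0$ and $b_L$. Let $l$ be a hidden layer. By induction, let $A_1$ encode degree one from $f_{l-1}$. The first coordinate vector $e$ satisfies $e^\top f_{l-1}=1$. Since $\phi$ is not a polynomial, there is $r>j$ such that $\mu(\sigma)=\E\phi^{(r)}(\sigma Z)$, with $Z$ standard Gaussian, is nonzero at $\sigma_{l-1}$. Let $\mathrm{He}_r(w)$ be the Hermite tensor of order $r$, and put
\[
H(w)=\big(A_1^{\otimes j}\otimes(e^\top)^{\otimes(r-j)}\big)\mathrm{He}_r(w).
\]
For standard Gaussian $w$, we have $\E_w\|H(w)\|^2\le r!\,\|A_1\|_F^{2j}$. So $H(w)=O_*(d^{j/2})$ by Gaussian hypercontractivity. Gaussian integration by parts gives
\[
\E_w\big[H(w)\phi(w^\top f_{l-1}(x))\big]=\mu(\|f_{l-1}(x)\|)\,(A_1f_{l-1}(x))^{\otimes j}=\mu(\sigma_{l-1})\,x^{\otimes j}+o_*(1),
\]
since $\mu$ is Lipschitz. Let $w_a$ be the columns of $W_l$. By (F1) and $d^j=o(n_l)$,
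\begin{equation}\label{eq:decode}
\frac1{n_l}\sum_aH(w_a)\phi(g_{l,a}(x))=\mu(\sigma_{l-1})\,x^{\otimes j}+o_*(1).
\end{equation}
So we can take the matrix whose columns are $0$ and $H(w_a)/(\mu(\sigma_{l-1})\sqrt{n_l})$.

For $b_l$, build $H$ and $\mu$ from $\phi'$ instead of $\phi$, and fix $x^\circ\in\Sd$. By rotation invariance and Lemma \ref{lem:profile}, $B_{l+1}(x,x^\circ)=\sB_{l+1}(0)+o_*(1)$. By \eqref{eq:gi} and the analogue of \eqref{eq:decode},
\[
\frac1{n_l}\sum_aH(w_a)\,\zeta_{l,a}(x^\circ)\,\phi'(g_{l,a}(x))\,\zeta_{l,a}(x)=\sB_{l+1}(0)\mu(\sigma_{l-1})\,x^{\otimes j}+o_*(1).
\]
So we can take the columns $H(w_a)\zeta_{l,a}(x^\circ)/(\sB_{l+1}(0)\mu(\sigma_{l-1})\sqrt{n_l})$. In both cases each column is $O_*(\sqrt{d^j/n_l})$, which gives the Frobenius bound.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:low}]
By linearity, it suffices to approximate $P_rf_*$ for each $r\le D$. Choose $l$ and $r=j+j'$ with $j\le j_{l-1}$ and $j'\le j_l$. The tensor product of the matrices of Lemma \ref{lem:decode} shows that $f_{l-1}\otimes b_l$ encodes degree $r$. Hence so does $\Phi$, through a matrix $A$ independent of $O$.

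Write $P_rf_*(x)=Q^\top x^{\otimes r}$, with $Q$ a symmetric traceless tensor. Evaluating at a Gaussian vector gives $r!\|Q\|^2=d(d+2)\cdots(d+2r-2)\|P_rf_*\|^2=O(d^r)$. The tensor $Q$ is isotropic in a space of dimension $\Theta(d^r)$, so $\E_O[QQ^\top]\preceq CI$. Therefore $w=A^\top Q$ satisfies
\[
\E\|w\|^2\le C\,\E\|A\|_F^2=O(d^r),\qquad \E\|f_w-P_rf_*\|^2\le C\,\E\|A\Phi(x)-x^{\otimes r}\|^2=o(1).\qedhere
\]
\end{proof}

\section{Proofs for Part 3: Lower Bounds}\label{app:jets}

\subsection{Correlation and Taylor coefficients}

For $v\in x^\perp$, let $\exp_x(v)=x\cos\|v\|+v\,\frac{\sin\|v\|}{\|v\|}$ and
\[
T^k_xf(v)=\frac{d^k}{dt^k}f(\exp_x(tv))\Big|_{t=0}.
\]
This is $k!$ times the homogeneous part of degree $k$ in the Taylor expansion of $f\circ\exp_x$. Let $\mathcal P_x$ be the space of homogeneous polynomials of degree $k$ on $x^\perp$, with the $L^2$ inner product $\langle\cdot,\cdot\rangle_x$ of the unit sphere of $x^\perp$. Then $S_k(f)^2=\E_x\|T_x^kf\|_x^2$. Let $R_x:\mathcal H_k\to\mathcal P_x$ be the restriction map.

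\begin{lemma}\label{lem:local}
Fix $k$ and let $d$ be large. Then $\|R_x\|_\op\le C$. Suppose that $f$ is $C^k$ and that $T_x^kf\in\mathcal C_x$ for all $x$, where $\mathcal C_x\subset\mathcal P_x$ is closed under scalar multiplication. Then, for every $q\in\mathcal H_k$,
\[
|\langle q,f\rangle|\le2\,Z(q)\,S_k(f),\qquad Z(q)^2:=\E_x\sup_{h\in\mathcal C_x,\ \|h\|_x\le1}\langle R_xq,h\rangle_x^2 .
\]
\end{lemma}

\begin{proof}
For a homogeneous polynomial of degree $k$ in $d$ or $d-1$ variables, the squared Gaussian $L^2$ norm is $\Theta(d^k)$ times the squared spherical one. A univariate polynomial $\pi$ of degree at most $k$ satisfies $\pi(0)^2\le C\,\E\pi(Z)^2$ for standard Gaussian $Z$. Applying this in the direction $x$ gives $\|R_x\|_\op\le C$.

The points $v$ and $x\cos t+v\sin t$ have inner product $\sin t$. By (F5),
\[
\E\big[q(v)f(x\cos t+v\sin t)\big]=G_k(\sin t)\,\langle q,f\rangle .
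\]
Differentiating $k$ times at $t=0$ gives $\E_x\langle R_xq,T_x^kf\rangle_x=(k!+o(1))\langle q,f\rangle$, where the $o(1)$ depends only on $k$ and $d$. Now apply Cauchy--Schwarz in $x$.
\end{proof}

\begin{lemma}\label{lem:inverse}
For smooth $f$, $R\ge1$ and $s\ge2k$,
\[
S_k(f)^2\le R^{2k}\|f\|^2+R^{2k-s}S_s(f)^2.
\]
Consequently, for fixed $k$, $B$ and $\varepsilon>0$, with probability tending to one, $S_k(f_w)\le d^\varepsilon\|f_w\|+1$ for all $\|w\|\le d^B$.
\end{lemma}

\begin{proof}
The process $t\mapsto f(x\cos t+v\sin t)$ is stationary and periodic. By (F5), its autocorrelation is $\sum_r\|P_rf\|^2G_r(\cos t)$. Each $G_r(\cos t)$ is a positive definite trigonometric polynomial, so it is the characteristic function of a variable $\nu_r$ with $|\nu_r|\le r$. Moreover, $\E\nu_r^2=G_r'(1)\ge r$. Parseval's identity gives $S_s(f)^2=\sum_r\|P_rf\|^2\,\E\nu_r^{2s}$. By Jensen's inequality,
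\[
\sum_rr^s\|P_rf\|^2\le S_s(f)^2\le\sum_rr^{2s}\|P_rf\|^2.
\]
Split the upper bound for $S_k$ at $r=R$, and use the lower bound for $S_s$. This proves the first claim. For the second, take $R=d^{\varepsilon/k}$, note that $S_s(f_w)\le\|w\|S_s(\Phi)$, and apply Lemma \ref{lem:smooth} with $s$ large.
\end{proof}

\subsection{Proof of Proposition \ref{prop:high}}

The functions $f_w$ form a space of dimension $O(d^{D+2-\delta})$, independent of $O$. By \eqref{eq:dim}, $|\langle P_{>D+1}f_*,f_w\rangle|\le o_P(1)\|f_w\|$ uniformly in $w$. It remains to treat $q=P_{D+1}f_*$.

Write $f_w=\sum_lf_{l-1}^\top A_lb_l$. By Leibniz's rule, $T_x^{D+1}f_w$ is a linear combination of the terms
\[
(T_x^af_{l-1})^\top A_l\,(T_x^bb_l),\qquad a+b=D+1.
\]
If $a\le j_{l-1}$, such a term lies in the span of the products of a coordinate of $T_x^bb_l$ with a monomial of degree $a$. This span has dimension at most $n_ld^{j_{l-1}}\le d^{D+1-\delta}$. Otherwise $b\le D-j_{l-1}$, and exchanging the roles of the two factors gives dimension at most $(n_{l-1}+1)d^{D-j_{l-1}}\le2d^{D+1-\delta}$.

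Hence, for all $w$, $T_x^{D+1}f_w$ lies in a linear space $\mathcal C_x$ of dimension $O(d^{D+1-\delta})$ that does not depend on $w$ or $O$. Since $q$ is isotropic,
\[
\E Z(q)^2=\E\|\Pi_{\mathcal C_x}R_xq\|_x^2\le C\,\frac{\max_x\dim\mathcal C_x}{\dim\mathcal H_{D+1}}=O(d^{-\delta}).
\]
Lemma \ref{lem:local} and Lemma \ref{lem:inverse}, with $\varepsilon=\delta/4$, give $|\langle q,f_w\rangle|\le O_P(d^{-\delta/4})(\|f_w\|+1)$ uniformly over $\|w\|\le d^B$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

Let $j=\lfloor k/2\rfloor$, so that $1\le j<k\le2j+1$.

\begin{lemma}\label{lem:jet}
Let $F$ be computed by a $C^k$ network with $m$ neurons. The homogeneous part of degree $k$ of its Taylor expansion at $0$ has the form
\begin{equation}\label{eq:cone}
\sum_{\substack{1\le a,b\le j\\ a+b>j}}\ \sum_{i=1}^{km}A_{abi}\,B_{abi}\,C_{abi},
\end{equation}
where $A_{abi},B_{abi},C_{abi}$ are homogeneous polynomials of degrees $a$, $b$ and $k-a-b$. All three degrees are at most $j$.
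\end{lemma}

\begin{proof}
Replace each activation by its Taylor polynomial of order $k$ at the value that its argument takes at $0$. This leaves the expansion of $F$ unchanged up to order $k$. The resulting polynomial is computed from the variables by affine operations and at most $km$ multiplications.

Write $U_a$ for the homogeneous part of degree $a$ of a polynomial $U$. For each multiplication $U\cdot V$, take as generators the products $U_aV_b$ with $1\le a,b\le j$ and $a+b>j$. Let $\mathcal I$ be the ideal that they generate. We claim that $X_r\in\mathcal I$ for every computed polynomial $X$ and every $r>j$. This holds for the variables and the constants, and affine operations preserve it. For a product, $(UV)_r=\sum_{a+b=r}U_aV_b$. A term with $a>j$ or $b>j$ is in $\mathcal I$ by induction, and every other term is a generator. This proves the claim.

Thus the part of degree $k$ lies in $\mathcal I$. The generators are homogeneous, so the cofactors can be taken homogeneous, of degree $k-a-b\le k-j-1\le j$.
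\end{proof}

Let $f$ be computed by a network with $n$ neurons. In orthonormal coordinates on $x^\perp$, the map $\exp_x$ is computed with at most $3d$ neurons. Indeed, $\|v\|^2$ takes $d-1$ squares, $\cos\|v\|$ and $\sin\|v\|/\|v\|$ are entire functions of $\|v\|^2$, and each of the $d-1$ remaining products takes two squares. So $f\circ\exp_x$ is a network with at most $4n$ neurons.

Let $\mathcal C_x\subset\mathcal P_x$ be the set of all polynomials \eqref{eq:cone} with $m=4n$. It contains $T_x^kf$, it is closed under scalar multiplication, and it does not depend on the network. It is the image of a polynomial map of degree $3$ in $m'=O(nd^j)$ variables.

We now cover the unit ball of $\mathcal C_x$. Let $e=\dim\mathcal P_x=\Theta(d^k)$, and take coordinates in an orthonormal basis of $\mathcal P_x$. Compare each coordinate with each multiple of $1/e$ in $[-1,1]$. This defines $O(e^2)$ polynomials of degree $3$ in $m'$ variables, which by (F6) take at most $\exp(Cnd^j\log d)$ sign patterns. Two points of the unit ball with the same pattern are within distance $e^{-1/2}$. Choosing one point for each pattern that occurs gives an $e^{-1/2}$-net.

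For fixed $h$ with $\|h\|_x\le1$, the variable $\langle R_xq,h\rangle_x$ is sub-Gaussian with variance proxy $O(d^{-k})$, because $\|R_x\|_\op\le C$. The maximal inequality over the net gives
\[
\E Z(q)^2\le C\,\frac{nd^j\log d}{d^k}+\frac Ce\le C\,\frac{n\log d}{d^{\lceil k/2\rceil}}.
\]
Finally, $Z$ is a seminorm with $Z(q)\le C\|q\|$, so it is $C$-Lipschitz. By concentration on the unit sphere of $\mathcal H_k$, we have $Z(q)\le\E Z+C\sqrt{n/d^k}$ with probability at least $1-\exp(-n)$. On this event, Lemma \ref{lem:local} gives the result for all networks at once. \qed

\section{Proofs for Part 4: Conclusion of Theorem \ref{thm:main}}\label{app:loo}

The claims on $\rho$ and $\lmin(K)$ are part of Proposition \ref{prop:edge}. The interpolant is linear in the labels, so we treat separately the labels
\[
y^{\rm lo}=P_{\le k_*}f_*(x)\qquad\text{and}\qquad y^{\rm hi}=P_{>k_*}f_*(x)+\xi .
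\]
Below, $y$ is either of them, $\hat f$ is the corresponding interpolant, and $\E'$ averages over the fresh pair $(x,y)$ only. Fix a small $\varepsilon>0$, and let $\mathcal A$ and $\mathcal G$ be as in Proposition \ref{prop:edge}.

\emph{Step (a): the event $\mathcal A^c$ is negligible.} We have
\[
\E'[(y-\hat f(x))^21_{\mathcal A^c}]\le2\,\E'[y^21_{\mathcal A^c}]+2\|\hat w\|^2\,\E'[\|\Phi(x)\|^21_{\mathcal A^c}].
\]
The event $\mathcal A$ depends only on the weights and the inputs. Given these, the mean of $y^2$ over $O$ and $\xi$ is at most $2$. So the first term has expectation at most $4\PP(\mathcal A^c)=o(1)$. For the second term, $\|\hat w\|^2\le\|Y\|^2/\lmin(K)=O_P(N)$, while $\E[\|\Phi(x)\|^21_{\mathcal G\setminus\mathcal A}]=O(d^{-B})$ for every $B$. Hence
\begin{equation}\label{eq:Zdef}
\mathcal R:=\E'[(y-\hat f(x))^21_{\mathcal A}]=\E'(y-\hat f(x))^2-o_P(1).
\end{equation}

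\emph{Step (b): leaving one out.} Block inversion gives $y-\hat f(x)=\Delta(x)(K_+^{-1}Y_+)_{N+1}$. Given $(\theta,O)$, the $N+1$ labeled samples are exchangeable. Therefore
\begin{equation}\label{eq:loo}
\E[\mathcal R\mid\theta,O]\le\frac{(\rho+\varepsilon)^2}{N+1}\,\E\Big[\|K_+^{-1}Y_+\|^2\,1\{\lmin(K_+)\ge\rho-\varepsilon\}\,\Big|\,\theta,O\Big].
\end{equation}

\emph{Step (c): low degrees.} Take $w^\circ$ from Proposition \ref{prop:low} with $r=k_*$, and let $u=P_{\le k_*}f_*-f_{w^\circ}$. Then $Y_+=J_+w^\circ+u_+$, where $J_+$ and $u_+$ collect the values of $\Phi$ and $u$ at the $N+1$ inputs. Since $\|K_+^{-1}J_+\|_\op^2=1/\lmin(K_+)$, \eqref{eq:loo} gives
\[
\E[\mathcal R\mid\theta,O]\le C\big(\|w^\circ\|^2/N+\|u\|^2\big)=O_P(d^{k_*}/N)+o_P(1)=o_P(1).
\]
By \eqref{eq:Zdef}, the interpolant of $y^{\rm lo}$ is within $o_P(1)$ of $P_{\le k_*}f_*$.

\emph{Step (d): high degrees and noise.} Let $h=P_{>k_*}f_*$ and $\sigma^2=\|h\|^2+\tau^2\le2$. We claim that
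\[
|\langle h,\hat f\rangle|\le o_P(1)\,(1+\|\hat f\|).
\]
If $k_*=D$, this is Proposition \ref{prop:high}, because $\|\hat w\|^2=O_P(N)$. If $k_*=k$, it follows from \eqref{eq:dim}, because $\hat f$ lies in the span of the $N=o(d^{k+1})$ functions $K(\cdot,x_i)$. By \eqref{eq:Zdef},
\[
\mathcal R=\sigma^2-2\langle h,\hat f\rangle+\|\hat f\|^2-o_P(1)\ge\sigma^2+\min\{\|\hat f\|^2/2,1\}-o_P(1).
\]
As $\mathcal R\ge0$, the last error term can be taken in $[0,3]$, so its expectation tends to zero. On the other hand, \eqref{eq:loo} gives $\E\mathcal R\le\big(\frac{\rho+\varepsilon}{\rho-\varepsilon}\big)^2\sigma^2$. Thus $\limsup\E\min\{\|\hat f\|^2/2,1\}\le C\varepsilon$. Since $\varepsilon$ is arbitrary, the interpolant of $y^{\rm hi}$ has norm $o_P(1)$. Adding the two parts proves the theorem. \qed

\section{Proof of Corollary \ref{cor:gd}}\label{app:gd}

With probability tending to one, $\rho/2\le\lmin(K)\le\|K\|_\op\le CN$, $\|Y\|\le N$, and all entries of $\theta_0$ are at most $d$ in modulus. On this event, the gradient and the Hessian of $g_L$ in $\theta$ are bounded by $d^C$ on the unit ball around $\theta_0$, uniformly in $x$.

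In the variable $w=\gamma(\theta-\theta_0)$, the iteration is gradient descent with step $\eta'=\eta\gamma^2\le1/\|K\|_\op$. On the ball $\|w\|\le N^2$,
\[
\sup_x\|\nabla_wh_\theta(x)-\Phi(x)\|\le\epsilon:=d^CN^2/\gamma,
\]
and the choice of $B$ makes $\epsilon$ smaller than any prescribed inverse power of $d$. As long as $w_t$ and $w_{t+1}$ lie in this ball, the residuals satisfy $r_{t+1}=(I-\eta'(K+E_t))r_t$, with $\|E_t\|_\op\le CN\epsilon\le\rho/4$. So $\|r_{t+1}\|\le(1-\eta'\rho/4)\|r_t\|$. The step at time $t$ has length at most $C\eta'\sqrt N\|r_t\|$, and these lengths sum to $O(N^{3/2})$. By induction, the iterates stay in the ball, the loss decays as claimed, and $w_t$ converges to some $w_\infty$.

Each step is within $\eta'\sqrt N\epsilon\|r_t\|$ of the row space of $J$, so $w_\infty$ is within $CN^{3/2}\epsilon$ of it. Since $h_{\theta_\infty}$ interpolates the data, $\|Jw_\infty-Y\|\le N^{5/2}\epsilon$. Hence $\|w_\infty-\hat w\|\le CN^{5/2}\epsilon$, and
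\[
\sup_x|h_{\theta_\infty}(x)-\hat f(x)|\le N^2\epsilon+Cd^CN^{5/2}\epsilon=o(1)
\]
for large enough $B$. Theorem \ref{thm:main} completes the proof. \qed

\end{document}
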